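# Inference for Every Group Average in Nonparametric Panels with Missing Data, without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study averages of $h_t(\zeta_i)$ over $m$ units and $\tau$ periods in a partially observed $N\times T$ panel, where both the functions $h_t$ and the states $\zeta_i\in\mathbb R^d$ are unknown. The central limit theorem of Choi and Kwon (2021) requires a small $\min\{m,\tau\}$, a nearly balanced panel, and a mean matrix that is essentially of bounded rank. We construct one estimator of the whole matrix whose group averages are asymptotically normal without these three restrictions. For Hölder-$s$ functions that identify the states, no condition on singular values is needed. Under an explicit bandwidth condition, the minimax rate for dispersed groups is
$$(N\tau)^{-1/2}+(Tm)^{-1/2}+(Nm\tau)^{-s/(2s+d)}.$$
When $N\asymp T$ and $s>d+2$, this covers every group size, from one entry to the whole panel. For randomly sampled units and homoskedastic Gaussian noise, the estimator attains the efficiency bound whenever the third term is negligible. We provide heteroskedasticity-robust standard errors and an application to treatment effects.

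## 1 Introduction

Suppose that the outcome
$$z_{it}=M_{it}+\varepsilon_{it},\qquad M_{it}=h_t(\zeta_i),\tag{1.1}$$
is recorded only when $\omega_{it}=1$, and that neither $h_t$ nor $\zeta_i$ is known. For a group $\mathcal G=\mathcal I\times\mathcal T$ with $m=|\mathcal I|$ units and $\tau=|\mathcal T|$ periods, we want a confidence interval for
$$\theta_{\mathcal G}=\frac1{m\tau}\sum_{(i,t)\in\mathcal G}M_{it}.$$

One approach approximates $M$ by a matrix of rank $K$. Chen et al. (2019), Xia and Yuan (2021) and Chernozhukov et al. (2023) develop inference for low-rank matrices. Choi and Kwon (2021, Theorem 3.1) show that two least squares steps after nuclear norm penalization give an asymptotically normal estimator of $\theta_{\mathcal G}$, with standard error of order $(N\tau)^{-1/2}+(Tm)^{-1/2}$. They allow heterogeneous and clustered missingness. Choi, Kwon and Liao (2024a) add heteroskedasticity and slowly growing condition numbers. Choi, Kwon and Liao (2024b) allow a bounded rank to be over-specified.

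This theory limits the size of the group. Choi and Kwon (2021) need $\min\{m,\tau\}=o(\min\{N,T\})$, and also $\max\{N,T\}=o(\min\{N,T\}^{3/2})$. Choi, Kwon and Liao (2024a) point out that their theorem does not cover the average over the whole panel.

It also needs a gap in the spectrum. Assumption 3.4 of Choi and Kwon (2021) requires the singular values of the low-rank part to satisfy $\psi_k-\psi_{k+1}\ge c\psi_K$ and $\psi_1\le C\psi_K$. Summing over $k$ gives $K\le C/c$. The later version allows $K$ to grow. For $N\asymp T$, however, its Assumption 3.4 requires $\psi_K\gg N^{3/4}$ and an entrywise approximation error of $o(N^{-1/2})$. By Weyl's inequality, $M$ then has no singular value in $[N^{1/2},N^{3/4}]$. This excludes spectra that decay at a polynomial rate.

A second approach uses the nonlinear structure directly. Feng (2023) obtains optimal uniform rates by local principal components. Dwivedi et al. (2022) and Sadhukhan et al. (2024) prove entrywise normality for nearest neighbor estimators, with smoothness of order at most two and one, respectively. Feng (2024) and Deaner et al. (2025) give root-$N$ inference for population treatment effects on a single outcome or period. These results do not cover general groups, for which the standard error can be as small as $(NT)^{-1/2}$.

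Our first contribution is a central limit theorem for groups of any size and shape $\mathcal I\times\mathcal T$ (Theorems 3.1 and 3.2). In the smooth model it involves no rank, condition number or eigengap. The same proof covers the bounded-rank setting of Choi and Kwon (2021). There it recovers their asymptotic variance and extends their conclusion to all groups, to nearly arbitrary aspect ratios, and to much larger clusters.

Our second contribution is optimality. Theorem 3.3 gives the minimax rate as a function of $(N,T,m,\tau)$, and so determines when the low-rank standard error is attainable in the nonparametric model. Theorem 3.4 shows that the constant in our variance is optimal as well.

These gains have costs. Our estimator differs from that of Choi and Kwon (2021) and uses pilot samples, although they are a vanishing fraction of the data and have no first-order effect. We take $d$, $s$ and the clusters as known. In the smooth model, the spectral assumptions are replaced by conditions that the states are identified and well spread. The paper is purely theoretical.

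Section 2 describes the estimator, Section 3 states the results, Section 4 applies them to treatment effects, and Section 5 closes the paper. The Appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $M_i$ for the $i$th row of $M$ as a column vector, and $L=\log(NT)$. The positive constants $c,C$ do not depend on $N$, $T$ or $\mathcal G$. The Hölder norm $\|f\|_s$ on $\mathbb R^d$ bounds the derivatives up to order $q=\lceil s\rceil-1$ and the $(s-q)$-Hölder constants of those of order $q$.

## 2 Model and Estimation

We condition on $M$, keep $d$ fixed, and let $N,T\to\infty$. Two specifications are treated together.

- **Smooth model.** $M_{it}=h_t(\zeta_i)$ with fixed smoothness $s>1$. We choose a bandwidth $\delta\to0$. The vector $\phi(x)$ lists the monomials of degree at most $q$, starting with $1$. We set $H_{it}=\nabla h_t(\zeta_i)$ and $\Delta=\delta^s$.
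- **Fixed-rank model.** $M_{it}=\zeta_i'F_t+M^R_{it}$. We set $\delta=q=1$, $\phi(x)=x$, $H_{it}=F_t$ and $\Delta=\max_{i,t}|M^R_{it}|$.

In both cases $\Delta$ measures the approximation error, $\delta^{-d}$ plays the role of the sieve dimension, and $n=N\delta^d$ is the local sample size. With $a=\mathbf 1_{\mathcal I}/m$ and $b=\mathbf 1_{\mathcal T}/\tau$, the target is $\theta_{\mathcal G}=a'Mb$.

### 2.1 Pilot samples

The units are partitioned into clusters of size at most $\vartheta$, within which missingness may be dependent. Fix a fraction $\kappa\to0$ and draw the following labels, independently of each other and of the data.

- Each cluster is placed in $R_1$, in $R_2$, or in neither, with probabilities $\kappa,\kappa,1-2\kappa$.
- Each period is placed in $A_1$, in $A_2$, or in neither, with the same probabilities.
- Each period also receives a uniform block label in $\{1,\dots,q\}$.

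The algorithm below is run four times, once for each $(R,A)\in\{R_1,R_2\}\times\{A_1,A_2\}$. Unit $i$ is served by $R=R_1$ if $i\notin R_1$, and by $R=R_2$ otherwise. Periods are assigned in the same way. Each entry $(i,t)$ is thus estimated by exactly one run, in which $i\notin R$ and $t\notin A$. Within a run, $B_l$ denotes the periods outside $A$ with block label $l$.

### 2.2 Estimation procedure

We use the convention $0/0=0$, and generalized inverses where necessary.

**Algorithm 1** (one run in the smooth model).

**Step 1** Let $\tilde p_i=|A|^{-1}\sum_{t\in A}\omega_{it}$ and
$$\tilde g_i=\frac1{\sqrt N}\Big(\frac1{|A|\tilde p_i\tilde p_j}\sum_{t\in A}\omega_{it}\omega_{jt}z_{it}z_{jt}\Big)_{j\le N},\qquad \tilde g_{ij}=\frac{\tilde g_j-\tilde g_i}\delta,\qquad \tilde k_{ij}=(1-\|\tilde g_{ij}\|)_+ .$$
Let $U_i$ contain the top $d$ eigenvectors of $\sum_j\tilde k_{ij}\tilde g_{ij}\tilde g_{ij}'$. Set $u_{ij}=U_i'\tilde g_{ij}$ and $Z_{ij}=n^{-1}\tilde p_j\tilde k_{ij}\phi(u_{ij})$.

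**Step 2** For each $i$ and $t\notin A$, regress $z_{jt}$ on $(1,\delta u_{ij}')$ over $j\in R$, with weights $\tilde k_{ij}\omega_{jt}$. Call the intercept $\mu_{it}$ and the slope $D_{it}$.

**Step 3** For $j\notin R$ and $t\in B_l$, let
$$\hat p_{jl}=\frac1{|B_l|}\sum_{t'\in B_l}\omega_{jt'},\qquad y_{jt}=\mu_{jt}+\frac{\omega_{jt}(z_{jt}-\mu_{jt})}{\hat p_{jl}}.$$

**Step 4** For a vector $y=(y_t)$, define
$$X_i^l(y)=\frac1{|B_l|}\sum_{t\in B_l}D_{it}(y_t-\mu_{it}).$$
Obtain $\Phi_i(y)$ from $\phi(x)$ by two substitutions. Replace the linear part $x$ by $q^{-1}\sum_lX_i^l(y)/\delta$. Replace each monomial $x_{\alpha_1}\cdots x_{\alpha_k}$, with $k\ge2$ and $\alpha_1\le\dots\le\alpha_k$, by $\prod_{l=1}^k\{X^l_{i,\alpha_l}(y)/\delta\}$.

**Step 5** With $y_j=(y_{jt})_{t\notin A}$ and $\hat S_i=\sum_{j\notin R}Z_{ij}\Phi_i(y_j)'$, set
$$\widehat M_{it}=\Phi_i(y_i)'\hat S_i^{-1}\sum_{j\notin R}Z_{ij}y_{jt}.$$

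In the fixed-rank model we drop the localization and the centering. That is, $\tilde g_{ij}=\tilde g_j$ and $\tilde k_{ij}=1$; Step 2 has no intercept and sets $\mu_{it}=u_{ii}'D_{it}$; and $\Phi_i(y)=X_i^1(y)=|B_1|^{-1}\sum_{t\in B_1}D_{it}y_t$.

The matrix $\widehat M$ does not depend on the group. The estimator of $\theta_{\mathcal G}$ is $\hat\theta_{\mathcal G}=a'\widehat Mb$.

### 2.3 Debiasing strategy

With known states, one would run a local polynomial regression in each period. Estimated states create an errors-in-variables bias, which need not shrink as the group grows. Three devices deal with it.

First, Step 5 is an instrumental variables regression. Its instruments come from periods that enter neither its outcome nor the noise in its regressors.

Second, each monomial in Step 4 multiplies averages from different blocks. Given the pilots, it is therefore unbiased for $\Phi_i(M_j)$, up to an exponentially small term. This mean is not a polynomial in $\zeta_j$. But it is a smooth function of $\zeta_j$ whose Taylor polynomials span all polynomials of degree $q$, and that suffices. Weak higher-order factors never have to be detected, which is why no spectral gap appears.

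Third, the slopes $D_{it}$ estimate the tangent space of $x\mapsto(h_t(x))_{t\le T}$. Using them as weights gives efficiency.

Several ingredients are borrowed. Comparing units through a Gram matrix follows Zhang et al. (2017). Local principal components follow Zhang and Zha (2004) and Feng (2023), who also reserves some columns for matching. Internal instruments for factor models go back to Madansky (1964), and repeated measurements in polynomial regression to Hausman et al. (1991). Step 3 is the augmented weighting of Robins et al. (1994). The averages $X_i^l$ are local versions of the diversified projections of Fan and Liao (2022).

## 3 Asymptotic Results

Let $\mathcal Z=[0,1]^d$ and $\delta_0=C\{(L/N)^{1/d}+T^{-1/2}\}$.

**Assumption 3.1** (Latent structure). *In the smooth model:*

*(i) $\max_t\|h_t\|_s\le C$.*

*(ii) $T^{-1}\sum_t\{h_t(x)-h_t(x')\}^2\ge c\|x-x'\|^2$ for all $x,x'$ within distance $c$ of $\mathcal Z$.*

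*(iii) Every $\zeta_i$ is within $\delta_0$ of $\mathcal Z$. Every ball with center in $\mathcal Z$ and radius $\epsilon\in[\delta_0,1]$ contains between $cN\epsilon^d$ and $CN\epsilon^d$ states.*

*In the fixed-rank model: $\|\zeta_i\|,\|F_t\|\le C$, $N^{-1}\sum_i\zeta_i\zeta_i'\succeq cI$, $T^{-1}\sum_tF_tF_t'\succeq cI$, and $\Delta\to0$.*

Condition (ii) says that different states produce different mean histories. Feng (2023) and Dwivedi et al. (2022) use similar conditions. Condition (iii) holds with probability tending to one if the states are i.i.d. with a density bounded above and below on $\mathcal Z$.

For example, take $d=1$ and $h_t(x)=x+\epsilon\sum_k\pm k^{-s-2}\cos(2\pi kx)$, with signs depending on $(t,k)$ and a small fixed $\epsilon$. This model has infinitely many factors of polynomially decaying strength. It satisfies (i) and (ii) for every choice of signs.

**Assumption 3.2** (Noise and missingness).

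*(i) The $\varepsilon_{it}$ are independent, have mean zero and variances $\sigma_{it}^2\ge c$, and have sub-Gaussian norms at most $C$. They are independent of $\Omega=[\omega_{it}]$.*

*(ii) $\mathbb E\omega_{it}=p_i\ge c$. The vectors $(\omega_{it})_{i\in\mathcal C}$ are independent across clusters $\mathcal C$ and periods $t$, and $\max_{i,t}\sum_j|\mathrm{Cov}(\omega_{it},\omega_{jt})|\le C$.*

This is the sampling scheme of Choi and Kwon (2021), with heteroskedasticity allowed and without their sub-Gaussian condition on whole columns. The unknown $p_i$ may depend on $\zeta_i$ in any way.

**Assumption 3.3** (Parameter size).
$$L=o\big(\kappa\min\{N,T\}\delta^{d+2}\big),\qquad \vartheta L=o(\kappa N\delta^d),\qquad \vartheta=o(T).$$

The group does not appear here. If these conditions hold with $\kappa$ deleted, they hold for some $\kappa\to0$.

We next define the asymptotic variance. Let $g_i=MM_i/(T\sqrt N)$. In the smooth model, put $v_{ij}=(\zeta_j-\zeta_i)/\delta$ and $k_{ij}=(1-\|g_j-g_i\|/\delta)_+$. In the fixed-rank model, put $v_{ij}=\zeta_j$ and $k_{ij}=1$. A researcher who knew the states could use the regression weights
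$$w_{ij}=\frac{p_jk_{ij}}n\,\phi(v_{ii})'\Gamma_i^{-1}\phi(v_{ij}),\qquad \Gamma_i=\frac1n\sum_jp_jk_{ij}\phi(v_{ij})\phi(v_{ij})',\qquad w_j=\sum_ia_iw_{ij}.$$
Let $H_j$ be the $T\times d$ matrix with rows $H_{jt}'$, and let $P_j$ be the projection onto its column space. Define the nonrandom quantities
$$\chi_{jt}=\frac{w_jb_t+(a_j-w_j)(P_jb)_t}{p_j},\qquad \mathcal V_{\mathcal G}=\sum_{j,t}p_j\sigma_{jt}^2\chi_{jt}^2.\tag{3.1}$$

The order of this variance depends on how concentrated the group is. In the smooth model, partition $\mathbb R^d$ into cubes $\mathcal Q$ of side $\delta$. Let $a(\mathcal Q)$ be the fraction of $\mathcal I$ whose states lie in $\mathcal Q$, and put $\rho=\sum_{\mathcal Q}a(\mathcal Q)^2$. In the fixed-rank model put $\rho=1$. Set
$$r^2=\frac1{Tm}+\frac\rho{n\tau}.$$

**Assumption 3.4** (Nondegeneracy). *Either (a) $m^{-1}\sum_{i\in\mathcal I}\|H_i'b\|^2\ge c$, or (b) $(Tm)^{-1}=o(r^2)$. In the fixed-rank model, also $\|\sum_ia_i\zeta_i\|\ge c$.*

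In the fixed-rank model, version (a) is the condition on averaged factors and loadings in Choi and Kwon (2021).

**Theorem 3.1.** *Under Assumptions 3.1–3.3, for every sequence of groups, $\mathcal V_{\mathcal G}\le Cr^2$ and*
$$\hat\theta_{\mathcal G}-\theta_{\mathcal G}=\sum_{j,t}\chi_{jt}\omega_{jt}\varepsilon_{jt}+o_p(r)+O_p(\Delta).\tag{3.2}$$
*If Assumption 3.4 also holds and $\Delta=o(r)$, then $\mathcal V_{\mathcal G}\asymp r^2$ and*
$$\mathcal V_{\mathcal G}^{-1/2}(\hat\theta_{\mathcal G}-\theta_{\mathcal G})\xrightarrow{D}\mathcal N(0,1).$$

The leading term of (3.2) does not involve the pilot labels. When $\Delta=o(r)$, two draws of the labels therefore give estimates that differ by $o_p(r)$.

To estimate the variance, fix a run. Let $a^\circ,b^\circ$ be the restrictions of $a,b$ to the units and periods that it serves. Let $\hat P_j$ be the projection onto the columns of the matrix with rows $D_{jt}'$, $t\notin A$. For $j\notin R$ and $t\notin A$, put
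$$\hat w_j^\circ=\sum_ia_i^\circ\Phi_i(y_i)'\hat S_i^{-1}Z_{ij},\qquad \hat\chi_{jt}^\circ=\frac{\hat w_j^\circ b_t^\circ+(a_j^\circ-\hat w_j^\circ)(\hat P_jb^\circ)_t}{\tilde p_j},$$
and put $\hat\chi_{jt}^\circ=0$ otherwise. Let $\hat\chi_{jt}$ be the sum over the four runs, and define
$$\widehat{\mathcal V}_{\mathcal G}=\sum_{j,t}\hat\chi_{jt}^2\,\omega_{jt}(z_{jt}-\mu_{jt})^2,$$
where $\mu_{jt}$ comes from the run that serves $(j,t)$.

**Theorem 3.2** (Feasible CLT). *Under Assumptions 3.1–3.4 and $\Delta=o(r)$, we have $\widehat{\mathcal V}_{\mathcal G}/\mathcal V_{\mathcal G}\to_p1$ and $\widehat{\mathcal V}_{\mathcal G}^{-1/2}(\hat\theta_{\mathcal G}-\theta_{\mathcal G})\xrightarrow{D}\mathcal N(0,1)$.*

**Remark 1** (The setting of Choi and Kwon). Their rank is bounded, as shown in Section 1. Their Assumptions 3.1 and 3.3(iii) then give our fixed-rank model with $\Delta=o(r)$. Their Assumption 3.3(ii) gives $\vartheta^2L=o(\min\{N,T\})$, which implies our Assumption 3.3. In place of their conditions on the group size, aspect ratio, cluster size and eigengaps, we need only
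$$L+\vartheta=o(T),\qquad \vartheta L=o(N).$$

Under homoskedasticity, (3.1) becomes
$$\mathcal V_{\mathcal G}=\sigma^2\sum_jp_j^{-1}\big\{a_j^2\|P_jb\|^2+w_j^2\|(I-P_j)b\|^2\big\}.\tag{3.3}$$
Their variance, with $\omega_{jt}$ replaced by its mean, is (3.3) with $\|b\|^2$ in place of $\|(I-P_j)b\|^2$. The difference is $O(1/(NT))$. It is negligible for their groups, but not for the whole panel.

We now turn to optimality. In the smooth model, $\rho\ge c(m^{-1}+\delta^d)$ always holds. Call $\mathcal I$ *dispersed* if $\rho\le C(m^{-1}+\delta^d)$ at the bandwidth used. Every group with bounded $m$, or with $m\asymp N$, is dispersed. For a group chosen independently of i.i.d. states with bounded density, the bound holds in expectation. Put
$$r_*=(N\tau)^{-1/2}+(Tm)^{-1/2}+(Nm\tau)^{-s/(2s+d)}.$$

**Theorem 3.3** (Minimax rate). *In the smooth model, let Assumptions 3.1, 3.2 and 3.4(a) hold, and let Assumption 3.3 hold at $\delta=r_*^{1/s}$.*

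*(i) For a dispersed group, this bandwidth gives $\hat\theta_{\mathcal G}-\theta_{\mathcal G}=O_p(r_*)$. A slightly smaller bandwidth makes Theorem 3.2 applicable, with $r/r_*$ bounded by any prescribed diverging sequence.*

*(ii) Let $\varepsilon_{it}\sim\mathcal N(0,\sigma^2)$. For every such $M$ and every group, there is $M^\dagger$ satisfying Assumption 3.1, with other fixed constants, such that any estimator has error at least $cr_*$ with probability at least $3/8$ under $M$ or under $M^\dagger$.*

Suppose $N\asymp T$ and $\vartheta$ is bounded. The bandwidth condition then holds:

- for bounded groups if $s>1$;
- for rows and columns if $s>1+d/2$;
- for all groups if $s>d+2$.

We make no optimality claim when the bandwidth condition fails. When it holds, the low-rank rate is attainable for dispersed groups if and only if the third term of $r_*$ does not dominate.

**Theorem 3.4** (Efficiency). *Let the conditions of Theorem 3.2 hold with $\varepsilon_{it}\sim\mathcal N(0,\sigma^2)$. In the smooth model, suppose also that some $f$ with $\|f\|_s\le C$ satisfies*
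$$\sum_j\{w_j-p_jf(\zeta_j)/N\}^2=o(\tau r^2).\tag{3.4}$$
*Then there are matrices $M^x$, $x\in\mathbb R$, in the same model, with $M^0=M$, such that every estimator sequence $\tilde\theta$ satisfies*
$$\sup_{\mathcal X\text{ finite}}\ \liminf_{N,T}\ \max_{x\in\mathcal X}\ \mathcal V_{\mathcal G}^{-1}\,\mathbb E_{M^x}(\tilde\theta-a'M^xb)^2\ge1.\tag{3.5}$$

Condition (3.4) holds with $f=0$ if $\rho/(n\tau)=o(1/(Tm))$. The next result verifies it under random sampling.

**Proposition 3.5.** *In the smooth model under Assumptions 3.1–3.3, let $(\zeta_i,p_i)$ be i.i.d. from a fixed law, independently of $\mathcal I$. Suppose that $\zeta_i$ has a continuous positive density on $\mathcal Z$, and that $f(x)=1/\mathbb E[p_i\mid\zeta_i=x]$ extends to a function with $\|f\|_s<\infty$. Then (3.4) holds in probability whenever*
$$(Nm\tau\delta^d)^{-1}=o\{(N\tau)^{-1}+(Tm)^{-1}\}.$$

In the setting of Theorem 3.3, such a bandwidth with $\Delta=o(r)$ exists whenever the third term of $r_*$ is negligible. One can take $\delta=(r_*/\ell)^{1/s}$ with $\ell\to\infty$ slowly. In particular, the average over the whole panel is estimated efficiently at rate $(NT)^{-1/2}$ when $N\asymp T$, $\vartheta$ is bounded and $s>d+2$.

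## 4 Application to Treatment Effects

Let the potential outcomes be $z_{it}^{(\iota)}=h_t^{(\iota)}(\zeta_i)+\varepsilon_{it}$ for $\iota\in\{0,1\}$, and let $\Upsilon_{it}$ be the treatment indicator. Apply Algorithm 1 to each arm, with $\omega_{it}^{(1)}=\Upsilon_{it}$ and $\omega_{it}^{(0)}=1-\Upsilon_{it}$.

**Corollary 4.1.** *If both arms satisfy the conditions of Theorem 3.2, then*
$$\frac{(\hat\theta^{(1)}_{\mathcal G}-\hat\theta^{(0)}_{\mathcal G})-(\theta^{(1)}_{\mathcal G}-\theta^{(0)}_{\mathcal G})}{\big(\widehat{\mathcal V}^{(1)}_{\mathcal G}+\widehat{\mathcal V}^{(0)}_{\mathcal G}\big)^{1/2}}\xrightarrow{D}\mathcal N(0,1).$$

This covers the overall average effect, and the effect on a fixed share of the units over all periods. Both lie outside Theorem 4.2 of Choi and Kwon (2021).

## 5 Conclusion

Normal inference on group averages in (1.1) needs neither a small group nor a spectral gap. If the states are identified and the functions are smooth enough, local instrumental variables regression gives valid intervals for all group sizes. It attains the minimax rate for dispersed groups, and the efficiency bound under condition (3.4). Adaptation to unknown smoothness, and very large groups under low smoothness, are not settled here.

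## Appendix

Throughout, $N$ and $T$ are large. Assumption 3.3 gives $\delta_0=o(\delta)$ and $L=o(T)$. By Assumption 3.1, $\Sigma_i=H_i'H_i/T$ has eigenvalues in $[c,C]$. Hence
$$(P_i)_{tt'}=T^{-1}H_{it}'\Sigma_i^{-1}H_{it'}=O(1/T).$$
The covariance bound in Assumption 3.2 gives, for any constants $x_{jt}$,
$$\mathrm{Var}\Big(\sum_{j,t}x_{jt}\omega_{jt}\Big)\le C\sum_{j,t}x_{jt}^2.\tag{A.1}$$

### A.1 Geometry and variance

In the smooth model let $g(x)=T^{-1}N^{-1/2}\sum_t(M_{jt})_{j\le N}\,h_t(x)$, so that $g_i=g(\zeta_i)$.

**Lemma A.1.** *In the smooth model, $\|g(x)-g(x')\|\asymp\|x-x'\|$ for $x,x'$ within $2\delta_0$ of $\mathcal Z$. In both models, $\Gamma_i\succeq cI$.*

*Proof.* The upper bound on $g$ follows from Assumption 3.1(i). For the lower bound, define
$$f(\cdot)=\frac1{T\|x-x'\|}\sum_t\{h_t(x)-h_t(x')\}h_t(\cdot).$$
Then $\|f\|_s\le C$, and $f(x)-f(x')\ge c\|x-x'\|$ by Assumption 3.1(ii). So some directional derivative of $f$ is at least $c$ at a point between $x$ and $x'$.

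Since $\nabla f$ is uniformly Hölder and $\delta_0\to0$, this derivative is at least $c/2$ on a ball of fixed radius inside $\mathcal Z$. The oscillation of $f$ on that ball is bounded below. As $f$ is Lipschitz, $|f|$ is bounded below on some ball of fixed radius centered in $\mathcal Z$. That ball contains at least $cN$ states, so
$$\frac{\|g(x)-g(x')\|^2}{\|x-x'\|^2}=\frac1N\sum_jf(\zeta_j)^2\ge c.$$

The claim on $\Gamma_i$ is immediate in the fixed-rank model. In the smooth model, $k_{ij}\ge1/2$ whenever $\|v_{ij}\|\le c_1$, for a small constant $c_1$. The set $\{v:\|v\|\le c_1/2,\ \zeta_i+\delta v\in\mathcal Z\}$ contains a cube of fixed side. By compactness, for any unit vector $\lambda$ the polynomial $\lambda'\phi$ has absolute value at least $c$ somewhere on this cube. It stays above $c/2$ in absolute value on a surrounding ball of fixed radius at most $c_1/2$. That ball contains at least $cn$ of the $v_{ij}$, so $\lambda'\Gamma_i\lambda\ge c$. ∎

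In the smooth model, let $G_i$ be the Jacobian of $g$ at $\zeta_i$. Let $\mathcal B_i=\{j:\|v_{ij}\|\le C_0\}$, where $C_0$ is twice the reciprocal of the lower Lipschitz constant in Lemma A.1. Then $\|g_j-g_i\|\ge2\delta$ for $j\notin\mathcal B_i$.

In the fixed-rank model, let $G_i=N^{-1/2}(\zeta_1,\dots,\zeta_N)'\Sigma_i$, and let $\mathcal B_i$ contain all units.

In both models the singular values of $G_i$ lie in $[c,C]$, $|\mathcal B_i|\le Cn$, and $|w_{ij}|\le Cn^{-1}1\{j\in\mathcal B_i\}$. Define the envelopes
$$\bar w_j=\frac1n\sum_{i\in\mathcal B_j}a_i,\qquad \bar\chi_{jt}=\bar w_jb_t+\frac{a_j+\bar w_j}T.$$
Let $w^\circ,\chi^\circ$ denote $w,\chi$ computed from $(a^\circ,b^\circ)$. Then $|\chi^\circ_{jt}|\le C\bar\chi_{jt}$. Since $\chi$ is bilinear in $(a,b)$, it is the sum of $\chi^\circ$ over the four runs.

**Lemma A.2.** *We have $\|\bar w\|^2\le C\rho/n$, $r^2\ge c/(N\tau)$, $\|\bar\chi\|_F\le Cr$ and $\max_{j,t}\bar\chi_{jt}=o(r)$. Under Assumption 3.4, $\mathcal V_{\mathcal G}\ge cr^2$.*

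*Proof.* In the smooth model, $n\bar w_j$ is at most the sum of $a(\mathcal Q)$ over a bounded number of cubes near $\zeta_j$. Each cube holds at most $Cn$ states, and at most $C\delta^{-d}$ cubes are occupied. Hence
$$\|\bar w\|^2\le C\rho/n,\qquad \max_j\bar w_j\le C\sqrt\rho/n,\qquad c/N\le\rho/n\le C/m.$$
These bounds are trivial in the fixed-rank model. They give the first three claims, and also $\max\bar\chi_{jt}\le Cr\{(n\tau)^{-1/2}+(mT)^{-1/2}\}$.

Next we show that $\|w\|^2\ge c\rho/n$. In the fixed-rank model, with $\bar\zeta=\sum_ia_i\zeta_i$,
$$\sum_jw_j^2/p_j=\bar\zeta'(N\Gamma_1)^{-1}\bar\zeta\ge c/N.$$
In the smooth model, let $f(x)=\sum_ia_i\exp\{-\|x-\zeta_i\|/(C_1\delta)\}$. We have $\sum_jw_{ij}=1$ and $\sum_j|w_{ij}|\le C$. Also $|f(\zeta_j)/f(\zeta_i)-1|\le e^{C_0/C_1}-1$ for $j\in\mathcal B_i$. For a large constant $C_1$, therefore,
$$\sum_jw_jf(\zeta_j)\ge\tfrac12\sum_ia_if(\zeta_i)\ge c\rho.$$
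Young's convolution inequality on the lattice of cubes gives $\sum_jf(\zeta_j)^2\le Cn\rho$. The Cauchy–Schwarz inequality now gives $\|w\|^2\ge c\rho/n$.

Finally, $\mathcal V_{\mathcal G}$ is comparable to the sum in (3.3), and $\|P_jb\|^2\asymp\|H_j'b\|^2/T\le C/T$. If $\tau\le c_2T$ for a small $c_2$, then $\|(I-P_j)b\|^2\ge1/(2\tau)$, and so $\mathcal V_{\mathcal G}\ge c\rho/(n\tau)$.

Assumption 3.4(b) forces $\tau=o(T)$, so this settles that case. Under Assumption 3.4(a) we also have $\mathcal V_{\mathcal G}\ge c/(Tm)$. This suffices, because $\rho/(n\tau)\le C/(Tm)$ when $\tau>c_2T$. ∎

### A.2 The pilot estimates

Fix a run. Let $\mathcal F$ be generated by the labels and by all $(\omega_{jt},\varepsilon_{jt})$ with $j\in R$ or $t\in A$. Since $R$ is a union of clusters, the remaining entries keep their original law given $\mathcal F$. Define the $\mathcal F$-measurable quantities
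$$S_i=\sum_{j\notin R}Z_{ij}\Phi_i(M_j)',\qquad \tilde w_{ij}=\Phi_i(M_i)'S_i^{-1}Z_{ij}.$$

**Lemma A.3.** *There are a nonrandom $\eta\to0$ and an event in $\mathcal F$, of probability tending to one, on which the following hold for all $i,l$, all $j\in\mathcal B_i$ and all $t,t'\notin A$.*

*(i) The quantities $|\mu_{it}-M_{it}|$, $|\tilde p_i-p_i|$, $\big|q|B_l|/T-1\big|$ and $T|(\hat P_i-P_i)_{tt'}|$ are at most $\eta$, and $\|D_{it}\|\le C$.*

*(ii) The quantities $\|X_i^l(M_j)\|/\delta$, $n\|Z_{ij}\|$ and $\|S_i^{-1}\|$ are at most $C$, and $|\tilde w_{ij}-w_{ij}|\le\eta/n$. The instruments $Z_{i\cdot}$ vanish outside $\mathcal B_i$.*

*(iii) There is an $\mathcal F$-measurable linear combination $\Lambda_{it}(y)$ of the entries of $\Phi_i(y)$, whose coefficients as a polynomial in the $X_i^l(y)$ are bounded, such that*
$$|\Lambda_{it}(M_j)-M_{jt}|\le C\Delta,\qquad \Big|\frac{\partial\Lambda_{it}}{\partial y_{t'}}(M_j)-(P_j)_{tt'}\Big|\le\frac\eta T.$$

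*Proof.* All remainders below are uniform in the listed indices. It suffices to prove the bounds with $o_p(1)$ in place of $\eta$.

*Step 1: local coordinates.* The variables $1\{t\in A\}\omega_{it}\omega_{jt}z_{it}z_{jt}$ are independent over $t$, with $k$th absolute moments at most $\kappa C^kk!$. Apply Bernstein's inequality and a union bound to their sums, to $\sum_{t\in A}\omega_{it}$, and to $|A|$. This shows that $\tilde p_i-p_i=O_p(\sqrt{L/(\kappa T)})$ and, for all pairs $i,j$,
$$\sqrt N\,|(\tilde g_i-g_i)_j|\le O_p\Big(\sqrt{\tfrac L{\kappa T}}\Big)+C\Big(1\{i=j\}+\frac1T\sum_t|\mathrm{Cov}(\omega_{it},\omega_{jt})|\Big).$$
The squares of the last term have a bounded sum over $j$. Hence
$$\|\tilde g_i-g_i\|=O_p\big(\sqrt{L/(\kappa T)}+N^{-1/2}\big)=o_p(\delta).$$
With probability tending to one, $\tilde k_{ij}$ therefore vanishes outside $\mathcal B_i$. On $\mathcal B_i$ we have $\tilde k_{ij}=k_{ij}+o_p(1)$ and $\tilde g_{ij}=G_iv_{ij}+o_p(1)$. So in operator norm,
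$$\frac1n\sum_j\tilde k_{ij}\tilde g_{ij}\tilde g_{ij}'=G_i\Big(\frac1n\sum_jk_{ij}v_{ij}v_{ij}'\Big)G_i'+o_p(1).$$
By Lemma A.1, the leading matrix has rank $d$ and nonzero eigenvalues at least $c$. The Davis–Kahan theorem gives $\|(I-U_iU_i')G_i\|=o_p(1)$. Thus $Q_i=U_i'G_i$ and its inverse are bounded, and
$$u_{ij}=Q_iv_{ij}+o_p(1).\tag{A.2}$$

*Step 2: the pilot regression.* For bounded constants $x_j$, the sum $(\kappa n)^{-1}\sum_{j\in\mathcal B_i}1\{j\in R\}\omega_{jt}x_j$ has independent cluster terms. Each term, and the total variance, is at most $C\vartheta/(\kappa n)$. By Bernstein's inequality the sum is within $O_p(\sqrt{\vartheta L/(\kappa n)})=o_p(1)$ of its mean. The same argument gives $|R\cap\mathcal B_i|\le C\kappa n$.

Together with (A.2) and Lemma A.1, this shows that the weighted Gram matrix of $(1,u_{ij}')$, divided by $\kappa n$, has a bounded inverse. Condition on the labels, on $\Omega$, and on the noise in $A$. The normalized cross-products of the regressors with $\varepsilon_{jt}$ are then sub-Gaussian, and are $O_p(\sqrt{L/(\kappa n)})=o_p(\delta)$. Moreover,
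$$M_{jt}=M_{it}+\delta u_{ij}'(Q_i')^{-1}H_{it}+o_p(\delta).$$
It follows that
$$\mu_{it}=M_{it}+o_p(\delta),\qquad D_{it}=(Q_i')^{-1}H_{it}+o_p(1).\tag{A.3}$$
In the fixed-rank model, delete the intercept and use $M_{jt}=u_{ij}'(Q_i')^{-1}F_t+o_p(1)$. This gives (A.3) as well.

Hoeffding's inequality over the labels gives $q|B_l|/T=1+o_p(1)$ and $|B_l|^{-1}\sum_{t\in B_l}H_{it}H_{it}'=\Sigma_i+o_p(1)$. Substituting (A.3) in the formula for $\hat P_i$ completes (i).

*Step 3: the weights.* Put $J_i=(Q_i')^{-1}\Sigma_i$. By (A.3), $X_i^l(M_j)/\delta=J_iv_{ij}+o_p(1)$ for every $l$. So $\Phi_i(M_j)=\phi(J_iv_{ij})+o_p(1)$.

For an invertible $d\times d$ matrix $Q$, write $\phi(Qv)=[Q]\phi(v)$, and note that $[Q]^{-1}=[Q^{-1}]$. Since $|R\cap\mathcal B_i|=o_p(n)$,
$$nZ_{ij}=p_jk_{ij}[Q_i]\phi(v_{ij})+o_p(1),\qquad S_i=[Q_i]\Gamma_i[J_i]'+o_p(1).$$
The factors $[Q_i]$ and $[J_i]$ cancel in $\tilde w_{ij}$. This proves (ii).

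*Step 4: approximation.* In the fixed-rank model, $X_i^1(M_j)=\hat J\zeta_j+O(\Delta)$, where $\hat J=|B_1|^{-1}\sum_{t\in B_1}D_{it}F_t'=J_i+o_p(1)$. Then $\Lambda_{it}(y)=F_t'\hat J^{-1}X_i^1(y)$ satisfies (iii).

In the smooth model, let $h(x)=(h_t(x))_t$. For a monomial $\alpha$ of degree $|\alpha|$, put $f_\alpha(x)=\delta^{|\alpha|}\Phi_{i,\alpha}(h(x))$. Each map $x\mapsto X_i^l(h(x))$ has bounded Hölder norm. At $\zeta_i$ its value is $o_p(1)$ and its Jacobian is $J_i+o_p(1)$.

Hence $\|f_\alpha\|_s\le C$. The order-$q$ Taylor polynomial of $v\mapsto f_\alpha(\zeta_i+v)$ is the sum of three parts: the monomial $\phi_\alpha(J_iv)$, terms of degree above $|\alpha|$ with bounded coefficients, and terms with coefficients $o_p(1)$. So the matrix of these Taylor coefficients is within $o_p(1)$ of a bounded block triangular matrix with the same diagonal blocks as $[J_i]$. It therefore has a bounded inverse.

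We can thus choose bounded $\lambda_\alpha$ such that $\sum_\alpha\lambda_\alpha f_\alpha$ and $h_t$ have the same order-$q$ Taylor polynomial at $\zeta_i$. Set $\Lambda_{it}=\sum_\alpha\lambda_\alpha\delta^{|\alpha|}\Phi_{i,\alpha}$. Taylor's theorem gives $|\Lambda_{it}(M_j)-M_{jt}|\le C\delta^s$.

Let $\lambda^{(1)}$ collect the coefficients of degree one. Matching gradients gives $J_i'\lambda^{(1)}=H_{it}+o_p(1)$. Differentiating a term of degree at least two leaves a factor $X_i^l(M_j)=O(\delta)$. So for $t'\in B_l$,
$$\frac{\partial\Lambda_{it}}{\partial y_{t'}}(M_j)=\frac{D_{it'}'\lambda^{(1)}}{q|B_l|}+O\Big(\frac\delta T\Big)=\frac{H_{it}'\Sigma_i^{-1}H_{it'}+o_p(1)}T.$$
Since $\max_t\|H_{jt}-H_{it}\|=o(1)$, the right side is $(P_j)_{tt'}+o_p(1/T)$. ∎

### A.3 Linearization

Let $\Lambda_i=\sum_tb_t^\circ\Lambda_{it}$. For $j\notin R$, define
$$E_j=b^{\circ\prime}(y_j-M_j),\qquad E_{ij}=\Lambda_i(y_j)-\Lambda_i(M_j).$$

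**Lemma A.4.** *Let $x_j$ and $x_{ij}$ be $\mathcal F$-measurable, with $x_{ij}=0$ unless $j\in\mathcal B_i$. Put $\nu_j=|x_j|/\sqrt\tau+\sum_i|x_{ij}|/\sqrt T$. On the event of Lemma A.3,*
$$\sum_{j\notin R}\Big(x_jE_j+\sum_ix_{ij}E_{ij}\Big)=\sum_{j\notin R,\ t\notin A}\Big\{x_jb_t^\circ+\Big(\sum_ix_{ij}\Big)(P_jb^\circ)_t\Big\}\frac{\omega_{jt}\varepsilon_{jt}}{p_j}+\mathcal R.$$
*Given $\mathcal F$, the first term on the right has $L^2$ norm at most $C\|\nu\|$, and $\mathcal R$ has $L^2$ norm at most*
$$C\big(\eta+\sqrt{\vartheta/T}+\sqrt{NT}\,e^{-cT}\big)\|\nu\|=o(\|\nu\|).$$

*Proof.* All moments are conditional on $\mathcal F$. Write $Y_j=x_jE_j+\sum_ix_{ij}E_{ij}$ and $e_{jt}=M_{jt}-\mu_{jt}$.

*The mean.* Within a block, the $\omega_{jt}$ of unit $j$ are i.i.d. By symmetry,
$$\mathbb E[\omega_{jt}/\hat p_{jl}]=\mathbb P(\hat p_{jl}>0)=1-O(e^{-cT}).$$
So $\mathbb Ey_{jt}=M_{jt}+O(e^{-cT})$. The blocks of $y_j$ are independent, and $\Lambda_i$ is affine in each block separately. Hence $\mathbb E\Lambda_i(y_j)=\Lambda_i(\mathbb Ey_j)$, and
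$$|\mathbb EY_j|\le C\sqrt T\,e^{-cT}\nu_j.\tag{A.4}$$

*Linear forms.* Let $\xi_{jt}=\omega_{jt}\varepsilon_{jt}/p_j+(\omega_{jt}/p_j-1)e_{jt}$. These variables are centered, sub-Gaussian and independent over $t$. Let $\varsigma_{jl}=p_j/\hat p_{jl}-1$, set to zero if $\hat p_{jl}=0$. For $t\in B_l$,
$$y_{jt}-M_{jt}=\xi_{jt}+\varsigma_{jl}(\xi_{jt}+e_{jt}).\tag{A.5}$$
The event $\hat p_{jl}<p_j/2$ has probability at most $e^{-cT}$, and $|\varsigma_{jl}|\le T$ always. Expanding $1/\hat p_{jl}$ off this event shows that, in every fixed $L^k$,
$$\varsigma_{jl}=O(T^{-1/2}),\qquad \varsigma_{jl}+(\hat p_{jl}/p_j-1)=O(T^{-1}).$$
By Hölder's inequality, any $\mathcal F$-measurable vector $f=(f_t)_{t\notin A}$ therefore satisfies
$$f'(y_j-M_j)=\sum_tf_t\frac{\omega_{jt}\varepsilon_{jt}}{p_j}+\sum_tf_t^\sharp(\omega_{jt}-p_j)+O_{L^k}\Big(\frac{\|f\|}{\sqrt T}\Big).\tag{A.6}$$
Here $f^\sharp$ is the vector $(f_te_{jt}/p_j)_t$ with its block means removed, so $\|f^\sharp\|\le C\eta\|f\|$.

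*The polynomial.* By (A.6), $X_i^l(y_j)-X_i^l(M_j)=O_{L^k}(T^{-1/2})$. Since $\Lambda_i$ has bounded coefficients,
$$E_{ij}=\nabla\Lambda_i(M_j)'(y_j-M_j)+O_{L^2}(1/T).$$
Let $f_j=x_jb^\circ+\sum_ix_{ij}\nabla\Lambda_i(M_j)$. By Lemma A.3(iii), $\|f_j\|\le C\nu_j$, and $f_j$ is within $C\eta\nu_j$ of the vector in braces in the lemma. Applying (A.6),
$$Y_j=\sum_tf_{jt}\frac{\omega_{jt}\varepsilon_{jt}}{p_j}+\sum_tf_{jt}^\sharp(\omega_{jt}-p_j)+\mathcal R_j,\qquad \mathbb E\mathcal R_j^2\le \frac{C\nu_j^2}T.$$

Now sum over $j$. The $\omega_{jt}\varepsilon_{jt}$ are uncorrelated. So the first terms give the stated leading term, of norm at most $C\|\nu\|$, up to an error of norm $C\eta\|\nu\|$. By (A.1), the second terms have total norm at most $C\eta\|\nu\|$.

Each $\mathcal R_j$ depends only on row $j$, so these remainders are independent across clusters. Hence $\mathrm{Var}(\sum_j\mathcal R_j)\le C\vartheta\|\nu\|^2/T$. Finally $\mathbb E\mathcal R_j=\mathbb EY_j$, and (A.4) gives $|\mathbb E\sum_j\mathcal R_j|\le C\sqrt{NT}e^{-cT}\|\nu\|$. ∎

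### A.4 Proofs of Theorems 3.1 and 3.2 and Corollary 4.1

*Proof of Theorem 3.1.* Fix a run and work on the event of Lemma A.3. By (A.5), Hoeffding's inequality and a union bound, $X_i^l(y_j)-X_i^l(M_j)=O_p(\sqrt{L/T})$ uniformly. With Lemma A.3(ii), this shows that all $\hat S_i$ are invertible with probability tending to one, and that
$$\max_{i\notin R}\big\|\Phi_i(y_i)'\hat S_i^{-1}-\Phi_i(M_i)'S_i^{-1}\big\|=O_p\Big(\sqrt{\tfrac L{T\delta^2}}\Big)=o_p(1).\tag{A.7}$$

Step 5 of the algorithm reproduces linear combinations of the regressors exactly. Therefore
$$\sum_tb_t^\circ\widehat M_{it}=\Lambda_i(y_i)+\Phi_i(y_i)'\hat S_i^{-1}\sum_{j\notin R}Z_{ij}\{b^{\circ\prime}y_j-\Lambda_i(y_j)\}.$$
Put $W_i=\sum_{j\notin R}Z_{ij}(E_j-E_{ij})$. Lemma A.3(iii) gives, uniformly in $i\notin R$,
$$\sum_tb_t^\circ(\widehat M_{it}-M_{it})=E_{ii}+\Phi_i(y_i)'\hat S_i^{-1}W_i+O_p(\Delta).\tag{A.8}$$

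Lemma A.4, applied to each coordinate of $W_i$, gives $\mathbb E[\|W_i\|^2\mid\mathcal F]\le C/(n\tau)$. So $\sum_ia_i^\circ\|W_i\|=O_p((n\tau)^{-1/2})$. Average (A.8) with weights $a_i^\circ$, and replace $\Phi_i(y_i)'\hat S_i^{-1}$ by $\Phi_i(M_i)'S_i^{-1}$. By (A.7), the replacement costs
$$O_p\Big(\sqrt{\frac L{T\delta^{d+2}}}\cdot\frac1{\sqrt{N\tau}}\Big)=o_p(r).$$

What remains is the left side of Lemma A.4, with
$$x_j=\sum_ia_i^\circ\tilde w_{ij},\qquad x_{ij}=a_i^\circ(1\{i=j\}-\tilde w_{ij}).$$
Here $\nu_j\le C(\bar w_j/\sqrt\tau+a_j/\sqrt T)$, so $\|\nu\|\le Cr$. Also $\sum_ix_{ij}=a_j^\circ-x_j$ and $|x_j-w_j^\circ|\le\eta\bar w_j$. Replacing $x_j$ by $w_j^\circ$ changes the leading term by at most $C\eta\|\bar\chi\|_F$ in conditional $L^2$. Thus
$$a^{\circ\prime}(\widehat M-M)b^\circ=\sum_{j\notin R,\ t\notin A}\chi_{jt}^\circ\omega_{jt}\varepsilon_{jt}+o_p(r)+O_p(\Delta).$$

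The $\chi^\circ_{jt}$ depend only on the labels. So the sum of the omitted terms, those with $j\in R$ or $t\in A$, has second moment at most $C\kappa\|\bar\chi\|_F^2=o(r^2)$. Restoring them and adding the four runs proves (3.2). The bounds on $\mathcal V_{\mathcal G}$ follow from Lemma A.2.

Given $\Omega$, the leading term of (3.2) is a sum of independent centered variables, with variance $\sum\chi_{jt}^2\sigma_{jt}^2\omega_{jt}$. This quantity has mean $\mathcal V_{\mathcal G}$. By (A.1) and Lemma A.2, its variance is at most $C\sum\chi_{jt}^4=o(r^4)$. The third absolute moments sum to at most $C\sum|\chi_{jt}|^3=o(r^3)$. Lyapunov's theorem, applied conditionally on $\Omega$, completes the proof. ∎

*Proof of Theorem 3.2.* Let $I_{jt}$ indicate that $j\in R_1\cup R_2$ or $t\in A_1\cup A_2$. By Lemma A.3 and (A.7), uniformly in $(j,t)$,
$$|\hat\chi_{jt}-\chi_{jt}|\le\{o_p(1)+CI_{jt}\}\bar\chi_{jt},\qquad z_{jt}-\mu_{jt}=\varepsilon_{jt}+o_p(1).$$
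We have $\mathbb E\sum\bar\chi_{jt}^2\varepsilon_{jt}^2\le Cr^2$ and $\mathbb E\sum I_{jt}\bar\chi_{jt}^2\varepsilon_{jt}^2\le C\kappa r^2$. The triangle inequality then gives
$$\widehat{\mathcal V}_{\mathcal G}^{1/2}=\Big(\sum_{j,t}\chi_{jt}^2\omega_{jt}\varepsilon_{jt}^2\Big)^{1/2}+o_p(r).$$
The sum has mean $\mathcal V_{\mathcal G}$. Conditioning on $\Omega$ and using (A.1) bounds its variance by $C\sum\chi_{jt}^4=o(r^4)$. ∎

*Proof of Corollary 4.1.* By (3.2), the leading term is $\sum\{\chi_{jt}^{(1)}\Upsilon_{jt}-\chi_{jt}^{(0)}(1-\Upsilon_{jt})\}\varepsilon_{jt}$. Since $\Upsilon_{jt}(1-\Upsilon_{jt})=0$, its variance given $\Upsilon$ is the sum of the two conditional variances. The Lyapunov argument above and Theorem 3.2 now apply. ∎

### A.5 Proofs of the optimality results

*Proof of Theorem 3.3.* Let $\delta_*=(Nm\tau)^{-1/(2s+d)}$.

(i) For a dispersed group,
$$r^2\asymp\frac1{Tm}+\frac1{N\tau}+\delta_*^{2s}\Big(\frac{\delta_*}\delta\Big)^d.$$
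At $\delta=r_*^{1/s}\ge\delta_*$, both $r$ and $\Delta$ are $O(r_*)$. So (3.2) gives the rate.

Next take $\delta=(r_*/\ell)^{1/s}$, where $\ell\to\infty$ slowly enough to preserve Assumption 3.3. Then $r\le C\ell^{d/(2s)}r_*$. We also have $r\ge cr_*$. This is clear if $\delta\le\delta_*$. Otherwise $\delta_*^s<r_*/\ell$, so the first two terms of $r_*$ dominate. Hence $\Delta=r_*/\ell=o(r)$.

(ii) We perturb the model according to which term of $r_*$ is largest. Let $\epsilon>0$ be a small constant.

- *First term.* Add $\epsilon(N\tau)^{-1/2}$ to $h_t$ for each $t\in\mathcal T$.
- *Second term.* Add $\epsilon(Tm)^{-1/2}H_i'b$ to $\zeta_i$ for each $i\in\mathcal I$. The target changes by $\epsilon(Tm)^{-1/2}\{m^{-1}\sum_{i\in\mathcal I}\|H_i'b\|^2+o(1)\}$.
- *Third term.* Here $\delta_*\asymp r_*^{1/s}\gg\delta_0$. Take a smooth, compactly supported $\psi\ge0$ that is at least $1$ on $[0,1]^d$. Consider the cubes of side $\delta_*$ that contain a state from $\mathcal I$; there are at most $m$ of them. With $x_{\mathcal Q}$ their lower corners, put $f(x)=\delta_*^s\sum_{\mathcal Q}\psi((x-x_{\mathcal Q})/\delta_*)$. The supports have bounded overlap, so $\|f\|_s\le C$ and $\sum_jf(\zeta_j)^2\le CmN\delta_*^{2s+d}=C/\tau$. Add $\epsilon f$ to $h_t$ for each $t\in\mathcal T$.

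In each case the target changes by at least $c\epsilon r_*$, while $\|M^\dagger-M\|_F^2\le C\epsilon^2$. Assumption 3.1 is preserved with other constants, because the functions move by at most $C\epsilon$ in Hölder norm and the states by at most $CT^{-1/2}$.

The Kullback–Leibler divergence between the two laws is at most $C\epsilon^2/\sigma^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/4$. The two error probabilities of any test then sum to at least $3/4$. Applying this to the test that picks the target nearer to the estimate proves the claim. ∎

*Proof of Theorem 3.4.* In the fixed-rank model, write $h_t(\zeta)=\zeta'F_t$, hold $M^R$ fixed, and take $f(\zeta)=\zeta'\Gamma_1^{-1}\bar\zeta$. The left side of (3.4) is then zero.

In either model, let $w_j^*=p_jf(\zeta_j)/N$, and let $\chi^*$ be $\chi$ with $w^*$ in place of $w$. By (3.4), $\|\chi^*-\chi\|_F=o(r)$. With $\lambda=\sigma^2\mathcal V_{\mathcal G}^{-1/2}$, define $M^x$ through
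$$h_t^x=h_t+\frac{x\lambda b_t}Nf,\qquad \zeta_j^x=\zeta_j+\frac{x\lambda(a_j-w_j^*)}{p_j}(H_j'H_j)^{-1}H_j'b.$$
These perturbations are $O((N\tau)^{-1/2})$ and $O((Tm)^{-1/2})$. So for each fixed $x$, $M^x$ satisfies Assumption 3.1 with adjusted constants. By Taylor's theorem,
$$M_{jt}^x-M_{jt}=x\lambda\chi_{jt}^*+o(1)\,\lambda(a_j+N^{-1})/T.$$
The remainder has Frobenius norm $o(1)$ and group average $o(r)$. The Gaussian log likelihood ratio of $M^x$ against $M$ is therefore
$$x\,\mathcal V_{\mathcal G}^{-1/2}\sum_{j,t}\chi_{jt}\omega_{jt}\varepsilon_{jt}-\frac{x^2}2+o_p(1),\tag{A.9}$$
and the coefficient of $x$ converges in law to $\mathcal N(0,1)$.

We next compute the change in the target. Direct calculation gives
$$a'\chi^*b-\sum_{j,t}p_j\chi_{jt}^{*2}=\frac1{N\tau}\sum_j(a_j-w_j^*)\varphi_j,\qquad \varphi_j=f(\zeta_j)\,\tau\|(I-P_j)b\|^2=O(1).$$
We claim that $\sum_j(a_j-w_j)\varphi_j=o(1)$. In the smooth model this holds because $\sum_jw_{ij}=1$ and $\varphi_j-\varphi_i=o(1)$ uniformly over $j\in\mathcal B_i$. In the fixed-rank model, $\varphi_j$ is linear in $\zeta_j$ and the sum is zero.

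By (3.4), also $\sum_j(w_j-w_j^*)\varphi_j=o(r\sqrt{N\tau})$. The displayed difference is thus $o(r^2)$. Since $\sigma^2\sum p_j\chi_{jt}^{*2}=\mathcal V_{\mathcal G}+o(r^2)$, we obtain
$$\mathcal V_{\mathcal G}^{-1/2}\,a'(M^x-M)b\to x.\tag{A.10}$$

The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under (A.9) and (A.10), the local asymptotic minimax risk is at least the expected loss of a $\mathcal N(0,1)$ error. For squared loss this is (3.5). ∎

*Proof of Proposition 3.5.* Let $f_\zeta$ be the density of the states. Fix a small $\epsilon>0$ and use cubes $\mathcal Q$ of side $\epsilon\delta$. Bernstein's inequality gives, uniformly over the cubes inside $\mathcal Z$,
$$\sum_{\zeta_i\in\mathcal Q}p_i=\{1+o_p(1)\}N\int_{\mathcal Q}f_\zeta/f.$$

Let $K_j(v)=(1-\|G_jv\|)_+$ and $\Gamma_j^0=\int K_j\phi\phi'\,dv$. Consider a unit $j$ whose state is farther than $3C_0\delta$ from the boundary. For $i\in\mathcal B_j$ and $i'\in\mathcal B_i$ we have $k_{ii'}=K_j(v_{ii'})+o(1)$. A Riemann sum therefore gives
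$$\Gamma_i=(f_\zeta/f)(\zeta_j)\,\Gamma_j^0+O(\epsilon)+o_p(1).$$

Insert this in $Nw_j/p_j=\delta^{-d}\sum_ia_ik_{ij}\phi(0)'\Gamma_i^{-1}\phi(v_{ij})$, and replace each $a(\mathcal Q)$ by its mean $\int_{\mathcal Q}f_\zeta$. Since $\int K_j\,\phi(0)'(\Gamma_j^0)^{-1}\phi\,dv=1$, a second Riemann sum gives
$$|Nw_j/p_j-f(\zeta_j)|\le C\epsilon+o_p(1)+C\,\Xi_j,\qquad \Xi_j=\delta^{-d}\sum_{\mathcal Q}|a(\mathcal Q)-\mathbb Ea(\mathcal Q)|.$$
Here the sum runs over the $O(\epsilon^{-d})$ cubes within $C_0\delta$ of $\zeta_j$. For the $O(N\delta)$ units near the boundary, the left side is at most $C+C\,\Xi_j$.

Summing over all cubes, $\sum_{\mathcal Q}\mathrm{Var}\,a(\mathcal Q)\le1/m$. By the Cauchy–Schwarz inequality, $\sum_j\Xi_j^2=O_p(N(\epsilon\delta)^{-d}/m)$. Hence
$$\frac1\tau\sum_j\Big\{w_j-\frac{p_jf(\zeta_j)}N\Big\}^2\le\frac{C\epsilon^2+o_p(1)}{N\tau}+O_p\Big(\frac{\epsilon^{-d}}{Nm\tau\delta^d}\Big)\le\{C\epsilon^2+o_p(1)\}\,r^2.$$
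Letting $\epsilon\downarrow0$ proves (3.4). ∎
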